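# Exhaustive reduction with stable tests for Set Partitioning and pure integer programs

Claude

*Autonomous unpublished manuscript*

Eso (2001) proved that eight classical reduction operations for Set Partitioning, applied until none is available, give a matrix that does not depend on their order. We extend this theorem from a fixed list of operations to a general class of inference methods, and from Set Partitioning to pure integer programs in equality form with no recession direction of nonpositive cost. Equations are supplied by a *test*, which must satisfy explicit stability conditions. We show that fixing variables, identifying variables and deleting dominated columns then lead to a unique matrix and objective. Rows dominated through a slack variable can also be removed, for a restricted class of tests, and the objective is then unique up to multiples of the rows. For tests that depend only on the row space and contain it, general nonnegative integer substitutions can be allowed, and the result is unique up to row operations. Stable tests are obtained from Gaussian elimination, linear programming, Chvátal and split closures and, for Set Partitioning, probing combined with cost dominance.

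(*Set Partitioning, Integer programming, Preprocessing, Confluence*)

---

## 1. Introduction

The set partitioning problem asks for a cheapest way to cover each of $m$ objects exactly once by members of a given list of $n$ nonempty subsets. If $A$ is the incidence matrix of the list, this is the case $b=\mathbf 1$ of the integer program

$$\text{(IP)}\qquad \min\ c^Tx,\qquad Ax=b,\qquad x\in\mathbb N^n, \tag{1}$$

where $A$ and $b$ are integral and $\mathbb N=\{0,1,2,\dots\}$. Inequalities and upper bounds are brought into this form with slack variables.

Such problems are normally reduced before they are solved. One reduction can create or destroy opportunities for another, so the outcome may depend on the order. Eso (2001) proved that the reduced matrix is unique for six classical set partitioning operations, and extended the argument to two more. Similar theorems are known for neighbourhood substitution in constraint satisfaction (Cooper 1997) and for node and edge domination in hypergraphs (Amarilli et al. 2025). Ehrig et al. (2013) study the question for kernelization. Each of these results concerns specific rules, and stronger rules often behave differently (Cooper 2020, Figiel et al. 2022; see Chen and Song 2026 for experiments with integer programs). Monotone propagation is independent of order in great generality (Apt 1999). Dominance is not monotone, however, since the columns that dominate a column may be deleted or merged.

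Our main contribution is a theorem of exhaustive reduction in which *the method of inference is a parameter*. It holds for every problem (1) with no nonzero $r\ge0$ satisfying $Ar=0$ and $c^Tr\le0$, and for every test that is *stable* in the sense of Section 3. It goes beyond Eso's theorem in four ways.

1. It covers these integer programs rather than only set partitioning problems.
2. The test may use linear programming, a fixed number of rounds of Chvátal or split cuts, and a fixed objective cutoff. For set partitioning it may instead use probing with cost dominance.
3. Uniqueness extends to the objective, exactly or up to multiples of the rows.
4. For suitable tests, any variable known to be a nonnegative integer combination of others may be substituted. Uniqueness then holds up to row operations.

Eso's theorem is a special case, as is that of Amarilli et al. for hypergraphs with at least one edge and no empty edge. The operations are versions of known presolve techniques, and the proof uses the induction of Newman (1942). What is new is the stability criterion and the resulting uniqueness theorems.

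We describe the operations in Section 2 and prove the theorem in Section 3. In Section 4 we construct stable tests, return to set partitioning, and examine the assumptions.

## 2. Description of the operations

Let $N$ be the set of columns. For an affine function $f=f_0+\sum_{v\in N}f_vx_v$ and a vector $d$, put $f[d]=\sum_{v\in N}f_vd_v$. A *form* is an affine function with integer coefficients. We write $f\ge0$ if all coefficients, including $f_0$, are nonnegative. A *term* is a variable or a nonnegative integer.

A *problem* $P$ consists of $N$, an affine objective $c$, and a finite set of forms called *rows*, which must vanish at $x\in\mathbb N^N$. The zero form always counts as a row. Since the rows form a set, duplicates disappear automatically. Let $L(P)$ be the real span of the rows. The symbol $\bot$ stands for a problem declared infeasible; no operation applies to it.

We call $P$ *regular* if there is no nonzero $r\ge0$ with $c[r]\le0$ and $p[r]=0$ for every row $p$. Set partitioning problems are regular, as are problems with upper bounds on all non-slack variables and problems with positive costs. A feasible regular problem has an optimal solution.

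Let $g\ge0$ be a form with $g_v=0$. The *substitution* $\sigma=(v\to g)$ replaces $x_v$ by $g$, so that

$$\sigma f=f-f_v(x_v-g). \tag{2}$$

Applying it to the rows and the objective gives a problem $\sigma P$ on the columns $N\setminus\{v\}$. The *lift* $\sigma^*y$ of a vector $y$ is obtained by adding the coordinate $y_v=g(y)$, so $(\sigma f)(y)=f(\sigma^*y)$.

A *test* $T$ assigns to each problem a set $T(P)$ of forms containing $0$. A form $f$ is *certified* in $P$ if $f$ or $-f$ lies in $T(P)$. The test is *valid* if certified forms vanish at all optimal solutions. The justifications below show that, for a valid test, the operations preserve the optimal value of a regular problem. Validity is not needed for uniqueness.

### 2.1 A nonnegative form vanishes (INF, ZERO)

Suppose that $h\ge0$ is certified.

$$h_0>0\implies P\text{ is replaced by }\bot\ \text{(INF)};\qquad h_v>0\implies\text{apply }(v\to0)\ \text{(ZERO)}. \tag{3}$$

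Justification: Every summand of $h$ must vanish at an optimal solution.

### 2.2 A variable equals a term (EQUAL)

A variable can be fixed to a constant or merged with another variable.

$$x_v-t\text{ is certified for a term }t\ne x_v\implies\text{apply }(v\to t). \tag{4}$$

Justification: Every optimal solution satisfies $x_v=t$.

Note: The substitutions $(v\to x_w)$ and $(w\to x_v)$ give the same problem up to the name of a column.

### 2.3 A column is a sum of other columns (SUMC)

A *direction for $w$* is an integer vector $d$ with $d_w=-1$, $d_v\ge0$ for $v\neq w$, $c[d]\le0$, and $p[d]=0$ for every row $p$.

$$\text{there is a direction for }w\implies\text{apply }(w\to0). \tag{5}$$

Justification: If $x$ is feasible, then $x+x_wd$ is feasible, costs no more, and does not use $w$.

Note: For set partitioning this is Eso's SUMC, which includes the deletion of duplicate columns. In the presence of slack variables it includes familiar forms of column dominance (see Achterberg et al. 2020).

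### 2.4 A row with a slack variable is dominated (SLACK)

Suppose that $x_v$ has coefficient $1$ in row $p$ and occurs in no other row.

$$p-q=x_v-g\text{ for a row }q\text{ and a form }g\ge0\text{ with }g_v=0\implies\text{apply }(v\to g). \tag{6}$$

Justification: The rows imply $x_v=g$, so the nonnegativity and integrality of $x_v$ are redundant.

Note: Here $\sigma p=q$, so the rows of $\sigma P$ are exactly the rows of $P$ other than $p$.

### 2.5 Implied substitutions and equations (SUBST, ADDEQ)

Write $P+f$ for $P$ with the additional row $f$.

$$\begin{array}{ll}x_v-g\in L(P)\text{ for a form }g\ge0\text{ with }g_v=0\implies\text{apply }(v\to g)&\text{(SUBST)},\\ f\notin L(P)\text{ is certified}\implies P\text{ is replaced by }P+f&\text{(ADDEQ)}.\end{array} \tag{7}$$

Justification: SUBST is justified in the same way as SLACK, and ADDEQ retains all optimal solutions.

Note: SUBST is a form of implied free substitution (Andersen and Andersen 1995). In set partitioning it applies whenever one row has exactly one column outside another row, a case of the row combination of van Krieken et al. (2003). We regard the identity as the substitution belonging to ADDEQ.

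## 3. Exhaustive reduction with a stable test

We consider three families of operations. A *row difference* is a form $p-q$, where $p$ and $q$ are rows (either may be zero).

| Family | Operations | Requirement on $T(P)$ | Problems are *equivalent* if, after renaming columns, |
|---|---|---|---|
| I | INF, ZERO, EQUAL, SUMC | none | they have the same rows and the same objective |
| II | family I and SLACK | contains all row differences; its other members are nonnegative | they have the same rows, and the objectives differ by a member of $L$ |
| III | family I, SUBST and ADDEQ | contains all forms in $L(P)$ | they have the same $L$, and the objectives differ by a member of $L$ |

The problem $\bot$ is equivalent only to itself. A test need only be defined on a class of problems closed under the operations and under equivalence. It is *stable* for a family if it meets the requirement in the table and the following conditions.

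- **(S0)** Equivalent problems have the same certified forms, up to the renaming of columns.
- **(S1)** If an operation with substitution $\sigma$ turns $P$ into $P'\neq\bot$, and $f$ is certified in $P$, then $\sigma f$ is certified in $P'$.
- **(S2)** If $f$ is certified in $P$ and $d$ is a direction for $w$, then $f+f[d]x_w$ is certified in $P$.

The form in (S2) is $f(x+x_wd)$. Thus (S2) says that the test respects the exchange argument behind SUMC.

A sequence of operations is *exhaustive* if no operation is available at its end. Its last problem is a *reduced problem*.

**Theorem 1** *Fix one of the families I, II, III and a test that is stable for it. Starting from a regular problem, every sequence of operations is finite, and any two exhaustive sequences end in equivalent problems.*

We set up an induction in Section 3.1 and show in Section 3.2 which operations remain available after others. Section 3.3 compares all pairs of operations.

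### 3.1 Reduction to pairs of operations

**Lemma 2** *Every operation other than INF preserves regularity and decreases the nonnegative integer $\mu(P)=2|N|+1-\dim L(P)$.*

**Proof of Lemma 2** Appending a row clearly preserves regularity, and ADDEQ increases $\dim L$. Let $\sigma=(v\to g)$. A vector $r$ violating regularity in $\sigma P$ extends, by $r_v=g[r]\ge0$, to one violating it in $P$. Moreover $L(\sigma P)=\sigma L(P)$, and the kernel of $\sigma$ has dimension one. So $|N|$ drops by one and $\dim L$ drops by at most one. ■

All sequences are therefore finite, and we prove uniqueness by induction on $\mu(P)$. By the induction hypothesis, the result of each operation on $P$ has a unique reduced problem up to equivalence. Two operations on $P$ *agree* if these reduced problems are equivalent. Agreement is transitive, and we must show that any two operations agree.

By (S0), equivalent problems admit corresponding operations with equivalent results. Hence two operations agree whenever their results can be reduced further to equivalent problems.

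Two simplifications apply in family III. First, we may append any certified form, since this is either an ADDEQ or a passage to an equivalent problem. Second, an EQUAL either is a SUBST or has the same result as an ADDEQ followed by a SUBST. It then agrees with that ADDEQ, so we may disregard EQUAL in this family.

### 3.2 Operations that remain available

We call EQUAL, SLACK and SUBST *equation steps*. In each of them the form $x_v-g$ belonging to the substitution $(v\to g)$ is certified.

**Lemma 3**

1. *An available INF remains available after any operation other than INF. An available ZERO at $u$ remains available after any operation other than INF that does not eliminate $u$.*
2. *Let $d$ be a direction for $w$, and let $\sigma=(v\to g)$ satisfy $(x_v-g)[d]=0$. Then $v\neq w$, and SUMC at $w$ is available in $\sigma P$.*
3. *Let $\sigma=(v\to g)$ be an equation step, and let another operation perform $\tau=(u\to g')$ with $u\ne v$ and $g'_v=0$. If the step is an EQUAL, assume that $g'$ is a term. Then $(v\to\tau g)$ is an equation step in $\tau P$, and its result is $\tau\sigma P$.*

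**Proof of Lemma 3** For part 1, let $h\ge0$ be certified. By (S1), so is $\sigma h=(h-h_vx_v)+h_vg$. Its constant and its coefficients on the remaining columns are at least those of $h$. For ADDEQ, $h$ itself stays certified.

For part 2, we have $d_v=g[d]$. If $v=w$, the left side is $-1$ and the right side is nonnegative, which is impossible. By (2), $(\sigma f)[d]=f[d]$ for every affine $f$. Hence $d$ without its coordinate $v$ is a direction for $w$ in $\sigma P$.

For part 3, we have $\tau(x_v-g)=x_v-\tau g$, where $\tau g\ge0$ does not involve $x_v$. For EQUAL this form is certified by (S1), and $\tau g$ is a term. For SUBST it lies in $L(\tau P)$. For SLACK it equals $\tau p-\tau q$, and $\tau$ changes no coefficient of $x_v$. In both orders, $x_u$ is finally replaced by $g'$ and $x_v$ by $\tau g$. ■

### 3.3 Any two operations agree

**Lemma 4** *An available INF or ZERO agrees with every operation.*

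**Proof of Lemma 4** For INF this is part 1 of Lemma 3. Let $\tau=(u\to0)$ be a ZERO based on the certified form $h\ge0$, with $h_u>0$. We distinguish the possibilities for the other operation.

1. *ZERO at $w$.* If $w=u$, the results coincide. Otherwise each deletion can be followed by the other.

2. *SUMC at $w$, with direction $d$.* Again assume $w\ne u$. If $d_u=0$, each deletion can be followed by the other, by parts 1 and 2 of Lemma 3. If $d_u>0$, consider the certified form $h+h[d]x_w$. Its coefficient at $w$ is $\sum_{v\ne w}h_vd_v>0$, and its other coefficients are those of $h$. So the SUMC has the same result as a ZERO, and case 1 applies.

3. *ADDEQ of $f$.* Both results lead to $\tau P+\tau f$, by (S1).

4. *An equation step $\sigma=(v\to g)$.* If $v\ne u$, both results lead to $\tau\sigma P$, by parts 1 and 3 of Lemma 3. Let $v=u$. By (S1), the form $g$ is certified in $\tau P$, and $(h-h_vx_v)+h_vg$ is certified in $\sigma P$. If $g_0>0$, both problems reduce to $\bot$. Otherwise ZERO deletes, in both problems, all columns occurring in $g$. Either way we obtain $P$ with $v$ and these columns deleted. ■

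By transitivity, *we may assume from now on that neither INF nor ZERO is available in $P$*. That is, the only certified nonnegative form is $0$.

**Lemma 5** *A SUMC agrees with every operation.*

**Proof of Lemma 5** Let $\tau=(w\to0)$ have direction $d$.

1. *SUMC at $w'\ne w$, with direction $d'$.* Put $\alpha=d_{w'}$ and $\beta=d'_w$. If $\alpha\beta=0$, then $d+\alpha d'$ is a direction for $w$ that vanishes at $w'$. Likewise $d'+\beta d$ is a direction for $w'$ that vanishes at $w$. So each deletion can be followed by the other. If $\alpha,\beta\ge1$, then $d+d'\ge0$, and regularity forces $d+d'=0$. Hence $d=e_{w'}-e_w$ and $c[d]=0$. The two columns are identical and have equal cost, so the results are equivalent.

2. *An equation step $\sigma=(v\to g)$.* Put $f=x_v-g$. If $f[d]=0$, both results lead to $\tau\sigma P$, by parts 2 and 3 of Lemma 3. Otherwise $f\notin L(P)$, so the step is an EQUAL.

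   We claim that $x_w$ does not occur in $f$. If it does, then $x_w-t$ is certified for a term $t\neq x_w$, and $t\ne0$ because ZERO is unavailable. By (S2), the form
   $$x_w-t+(-1-t[d])x_w=-(t+t[d]x_w)$$
   is certified. But $t+t[d]x_w$ is nonnegative and nonzero, a contradiction.

   Now (S2) and (S1) show that $\sigma(f+f[d]x_w)=f[d]x_w$ is certified in $\sigma P$. So ZERO deletes $w$ there. By part 3 of Lemma 3, $\tau P$ also leads to $\tau\sigma P$.

3. *ADDEQ of $f$.* By (S1), $\tau P$ leads to $\tau P+\tau f$. If $f[d]=0$, then $d$ is still a direction in $P+f$, and SUMC gives the same problem. Otherwise $f'=f+f[d]x_w$ is certified in $P+f$, and we append it. Now $x_w$ lies in the row space, so ZERO deletes $w$. Since $\tau f'=\tau f$, we again reach $\tau P+\tau f$. ■

**Lemma 6** *Any two operations among ADDEQ and the equation steps agree.*

**Proof of Lemma 6**

1. *ADDEQ of $f$ and another operation.* With an ADDEQ of $f'$, both results lead to $P+f+f'$. With a SUBST $\sigma$, both lead to $\sigma P+\sigma f$.

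2. *Two EQUALs.* After either one, the other equation becomes a certified equation between two terms. It is trivial, or it equates different constants and gives INF, or it gives an EQUAL. The outcome is determined, up to renaming, by the equivalence relation on terms that the two equations generate. It is $\bot$ if two different constants are related. Otherwise each class is replaced by its constant, if it has one, and by a single variable if not.

3. *An EQUAL $\tau=(u\to t)$ and a SLACK $\sigma=(v\to g)$ with row $p$.* This occurs in family II. Since $t\ne0$, the form $x_u-t$ has coefficients of both signs and is therefore a row difference. If $x_v$ does not occur in it, both results lead to $\tau\sigma P$, by (S1) and part 3 of Lemma 3. Otherwise we may assume $u=v$, by the note in Section 2.2. Since $x_v$ occurs only in $p$, with coefficient $1$, the difference is $p-q'$ for some row $q'$. So the EQUAL is a SLACK, and case 4 applies.

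4. *Two SLACKs or two SUBSTs.* Write $\sigma=(v\to g)$, $\sigma'=(v'\to g')$, $f=x_v-g$ and $f'=x_{v'}-g'$. Both forms lie in $L(P)$. For SLACK write $f=p-q$ and $f'=p'-q'$.

   Suppose $v=v'$. Then $g-g'\in L(P)$ does not involve $x_v$, so it lies in both $L(\sigma P)$ and $L(\sigma'P)$. For every affine $h$ we have $\sigma h-\sigma'h=h_v(g-g')$. Thus the row spaces coincide, and the objectives differ by one of their members. For SLACK, both problems have exactly the rows other than $p$. The results are equivalent.

   Suppose $v\ne v'$ and $g'_v=0$ (the case $g_{v'}=0$ is symmetric). By part 3 of Lemma 3, $\sigma'P$ leads to $\sigma'\sigma P$. It remains to see that $\sigma'$ is available in $\sigma P$. For SUBST this follows from $\sigma f'=f'$. For SLACK, $x_v$ does not occur in $p'-q'$, so neither $p'$ nor $q'$ is $p$. Both rows survive, and no new row appears.

   Finally, suppose $g_{v'}>0$ and $g'_v>0$. Then
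   $$-(f+f')=g+g'-x_v-x_{v'}\ge0.$$
   For SUBST this form is certified, so it is zero. For SLACK, $x_{v'}$ has a negative coefficient in $p-q$, which forces $q=p'$. Similarly $q'=p$, and the form is again zero. Hence $g=x_{v'}$ and $g'=x_v$, and the results differ only by renaming. ■

Lemmas 4, 5 and 6 complete the induction and prove Theorem 1. ■

Note: Finding a direction can be as hard as exact cover. The theorem also holds if SUMC is restricted to duplicate columns, that is, to $d=e_u-e_w$. New directions are formed only in part 2 of Lemma 3 and case 1 of Lemma 5, and both constructions preserve this shape. (In the former, $v=u$ would give $1=-g_w$.)

## 4. Stable tests and applications

Let DIFF be the test consisting of the row differences, and SPAN the test consisting of all forms in $L(P)$. Both satisfy (S1) for every substitution and every appended row. They satisfy (S2) because $f[d]=0$ for their members.

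Stronger tests come from sets of points. Suppose each problem is assigned a set $R(P)$ of nonnegative vectors. Let $T_R(P)$ consist of the forms vanishing on $R(P)$, and let $T_R^+(P)$ consist of the nonnegative ones among them. These tests are valid if $R(P)$ contains all optimal solutions.

**Lemma 7** *If $y+y_wd\in R(P)$ for all $y\in R(P)$ and all directions $d$ for any column $w$, then $T_R$ and $T_R^+$ satisfy (S2). They satisfy (S1) for an operation from $P$ to $P'$ if $\sigma^*R(P')\subseteq R(P)$. For $T_R^+$ it is enough that each vector of $\sigma^*R(P')$ be bounded above by a vector of $R(P)$.*

**Proof of Lemma 7** Use the identities $(f+f[d]x_w)(y)=f(y+y_wd)$ and $(\sigma f)(y)=f(\sigma^*y)$. If $f\ge0$, then both new forms are nonnegative. Also, a nonnegative form that vanishes at $z$ vanishes at every $y$ with $0\le y\le z$. ■

### 4.1 Tests from linear programming and cutting planes

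Fix a cutoff $U\in\mathbb R\cup\{\infty\}$. Let $K(P)$ be the set of real $x\ge0$ at which the rows vanish and $c(x)\le U$.

The *Chvátal closure* of a convex set $K$ consists of the points $x\in K$ with $f(x)\le0$ for every form $f$ satisfying $\sup_Kf<1$ (Chvátal 1973). The *split closure* is the intersection, over all forms $f$, of the convex hulls of $\{x\in K: f(x)\le0\text{ or }f(x)\ge1\}$ (Cook et al. 1990). Finally, put

$$Y(P)=\{y\in\mathbb N^N:\ y\le x\text{ for some }x\in K(P)\}.$$

The test $T_Y$ deletes every column whose variable cannot reach $1$ in $K(P)$.

**Theorem 8** *Let $R(P)$ be $K(P)$, its $k$-th Chvátal closure, its $k$-th split closure, its set of integer points, or $Y(P)$, with $k$ and $U$ fixed. Then the following tests are stable:*

1. *for family I, any union of DIFF, SPAN and tests $T_R$, $T_R^+$;*
2. *for family II, the union of DIFF with any tests $T_R^+$;*
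3. *for family III, the union of SPAN with any tests $T_R$, $T_R^+$.*

*They are valid on problems whose optimal value is at most $U$.*

**Proof of Theorem 8** Equivalent problems have the same $K(P)$, which gives (S0). Let $P'$ arise from $P$ by *any* substitution or appended row. Then $\varphi=\sigma^*$ maps $K(P')$ into $K(P)$. Likewise $\varphi(x)=x+x_wd$ maps $K(P)$ into itself.

In both cases $\varphi$ is affine with nonnegative integer coefficients. It therefore preserves integrality and order, which settles the integer points and $Y$. Moreover, $f\circ\varphi$ is a form whenever $f$ is. By the definitions of the closures, $\varphi(K')\subseteq K$ then implies the same inclusion for the Chvátal closures and for the split closures. We iterate this $k$ times and apply Lemma 7.

Since (S1) has been verified for all substitutions and appended rows, it is inherited by unions. So is (S2). Validity holds because each $R(P)$ contains the integer points of $K(P)$. ■

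### 4.2 Probing with cost dominance

Call a problem *of partitioning type* if $A\ge0$, no column is zero, and $b\le\mathbf 1$. Such problems are regular, and the class is closed under substitutions.

A vector $y\in\mathbb N^N$ is a *packing* if $p(y)\le0$ for every row $p$. Then $p(y)\in\{0,-1\}$, and we call $p$ *open* if $p(y)=-1$. A column $u$ *fits* $y$ if $y+e_u$ is a packing.

A packing is *$k$-closed* if every open row has positive entries in at least $k$ fitting columns. It is *cheapest* if no vector of $\mathbb N^N$ with the same row values costs less. Let $C_k(P)$ be the set of $k$-closed packings, and $B_k(P)$ the set of those that are cheapest. Both sets contain all optimal solutions.

For set partitioning, the case $k=2$ captures probing (Savelsbergh 1994). Start from the packing $\{w\}$. Whenever an open row has exactly one fitting column, add that column, and report failure if an open row has none. Without failure, the process ends at a 2-closed packing $\pi(w)$.

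Any 2-closed packing containing $w$ must cover each row used in this process, and can do so only with the column added. So it contains $\pi(w)$, and no such packing exists if probing fails. Consequently:

- $T_{C_2}$ deletes $w$ if probing fails, and merges $v$ and $w$ if $v\in\pi(w)$ and $w\in\pi(v)$.
- $T_{B_2}$ also deletes $w$ if the rows covered by $\pi(w)$ have a strictly cheaper partition, because every part of a cheapest packing is cheapest.

The idea of testing dominance after probing appears, for dual fixing, in Wang et al. (2026). Larger values of $k$ give tests at least as strong, and for $k>n$ the set $B_k$ is the set of optimal solutions.

**Theorem 9** *On problems of partitioning type, the following tests are valid and stable:*

1. *$\mathrm{DIFF}\cup T^+_{C_1}$, for families I and II;*
2. *$\mathrm{DIFF}\cup T_{C_k}$ and $\mathrm{DIFF}\cup T_{B_k}$ with $k\ge2$, for family I;*
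3. *$\mathrm{DIFF}\cup T^+_{C_2}$ and $\mathrm{DIFF}\cup T^+_{B_2}$, for families I and II.*

We need one observation about row differences.

**Claim 10** *A row difference that is nonnegative, or equals $x_v-t$ for a term $t$, vanishes on $C_2(P)$.*

**Proof of Claim 10** Let $y\in C_2(P)$ and $(p-q)(y)>0$. Then $q$ is open and $p$ is not. Two fitting columns have positive entries in $q$, and they must have zero entries in $p$. So $p-q$ has two variables with negative coefficients. This is impossible for a nonnegative form and for $\pm(x_v-t)$. ■

**Proof of Theorem 9** Adding a member of $L(P)$ to the objective does not change which packings are cheapest, so (S0) holds. The vector $y+y_wd$ has the same row values as $y$ and costs no more, so (S2) follows from Lemma 7. For (S1), let $\sigma=(v\to g)$, let $y'\in C_k(\sigma P)$, and put $y=\sigma^*y'$. Then $y$ is a packing.

*Closedness.* Let $p$ be open at $y$. Suppose $u$ fits $y'$ and $(\sigma p)_u=p_u+g_up_v>0$. Then $y+e_u+g_ue_v$ is a packing. So either $u$ fits $y$ and $p_u>0$, or $g_u>0$, $v$ fits $y$ and $p_v>0$.

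For $k=1$ this shows $y\in C_1(P)$ for every substitution, which proves part 1. If $g$ is a term, at most one column has $g_u>0$. Distinct columns $u$ then yield distinct fitting columns, and $y\in C_k(P)$ for every $k$.

*Costs.* Let $k\ge2$ and $y'\in B_k(\sigma P)$, and let the operation be ZERO, EQUAL or SUMC. Finitely many vectors of $\mathbb N^N$ have the row values of $y$; let $z$ be a cheapest one. Closedness depends only on row values, so $z\in B_k(P)$.

For ZERO and EQUAL we have $z_v=g(z)$, by the definition of the test and Claim 10. For SUMC we arrange this by replacing $z$ with $z+z_vd$. Thus $z=\sigma^*z'$, where $z'$ has the row values of $y'$. It follows that

$$c(y)=(\sigma c)(y')\le(\sigma c)(z')=c(z),$$

so $y\in B_k(P)$. This proves part 2, and part 3 except for SLACK.

*SLACK.* Let $k=2$ and $p-q=x_v-g$, so that $p(y)=q(y)$. A column $u\neq v$ that fits $y'$ also fits $y$, because $p_u\le q_u$ and the other rows are unchanged. So every open row other than $p$ has two fitting columns different from $v$.

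If $p$ is not open, then $y$ is 2-closed. If $p$ is open, then $v$ fits $y$, and $y$ is 2-closed provided another fitting column has a positive entry in $p$. In the remaining case, all fitting columns other than $v$ also fit $y+e_v$, and $y+e_v$ is 2-closed. Thus $y+je_v\in C_2(P)$ for some $j\in\{0,1\}$.

Suppose in addition that $y'$ is cheapest, and let $z\in\mathbb N^N$ have the row values of $y+je_v$. Evaluating $p-q$ gives $z_v=g(z)+j$. Hence $z=\sigma^*z'+je_v$, where $z'$ has the row values of $y'$. Therefore

$$c(z)=(\sigma c)(z')+jc_v\ge(\sigma c)(y')+jc_v=c(y+je_v),$$

and $y+je_v\in B_2(P)$. The last sentence of Lemma 7 finishes the proof. ■

### 4.3 The classical operations

Let $N^i$ be the support of row $i$ of a set partitioning instance. Two columns *meet* if they share a row. Besides SUMC and its special case DUPC, Eso (2001) considers the following operations.

- CLEXT deletes a column outside $N^i$ that meets every column of $N^i$.
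- DOMR deletes $N^j\setminus N^i$ if $N^i\subseteq N^j$.
- SINGL fixes $v$ to one if $N^i=\{v\}$, and deletes the other columns meeting $v$.
- DTWO applies if $N^i\setminus N^j=\{v\}$ and $N^j\setminus N^i=\{w\}$. It deletes $v$ and $w$ if they meet, and merges them otherwise.
- SYMMD deletes the symmetric difference of $N^i$ and $N^j$ if it lies within a third row.
- COLSINGL applies if $v$ occurs only in row $i$ and $N^i\setminus\{v\}\subseteq N^j$ for some $j\neq i$. It eliminates $x_v$ from the objective using row $i$, and deletes this row and column.

Rows that become duplicates or are satisfied are dropped.

As Eso observed, all deletions in DOMR, SINGL, DTWO and SYMMD are instances of CLEXT. A column deletable by CLEXT occurs in no 1-closed packing and in no vector of $Y$. So these deletions are ZEROs for every test in Theorem 9 and for $T_Y$. The fixing in SINGL and the merge in DTWO are EQUALs based on row differences. COLSINGL is a SLACK, up to a multiple of row $j$ in the objective.

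**Corollary 11** *For a set partitioning instance, each of the following systems has a unique reduced problem up to the equivalence of its family. This problem is $\bot$ or is equivalent to a set partitioning instance.*

1. *Family I with $\mathrm{DIFF}\cup T_{B_k}$, for any fixed $k\ge2$.*
2. *Family II with $\mathrm{DIFF}\cup T^+_{B_2}$.*
3. *Family III with $\mathrm{SPAN}\cup T_Y$ and $U=\infty$.*

*The first system can carry out all the classical operations other than COLSINGL. The other two can carry out all eight, up to equivalence.*

**Proof of Corollary 11** Only the form of the reduced problem remains to be shown. In the third system, if INF and ZERO are unavailable, then $Y$ contains $0$ and all unit vectors. So $T_Y=\{0\}$, and ADDEQ is unavailable too. In each system there is thus an exhaustive sequence that stays of partitioning type.

Suppose it ends in $Q\neq\bot$. The set $B_k(Q)$, $B_2(Q)$ or $Y(Q)$ consists of packings. It is nonempty because INF is unavailable, and it uses every column because ZERO is unavailable. Hence $0\le b_i\le1$ and $A_{iu}\le b_i$ for all $i$ and $u$. Every nonzero row is therefore a set partitioning constraint. ■

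These systems can be arbitrarily more effective than the classical operations. Take the vertex-edge incidence matrix of $K_{2,s}$ with $s\ge3$, and add an all-ones column $w$. None of the eight operations applies:

- Every edge is disjoint from some edge at each vertex that it misses.
- No column is a singleton, and every row has at least three entries.
- Any two rows differ in at least three columns.
- The graph has no perfect matching, so $w$ is not a sum of other columns.

Yet probing fails on every edge. Also, the $s$ rows of one side minus the two rows of the other side give $(s-2)(x_w-1)$. Each system of Corollary 11 therefore removes all $2s+1$ columns.

The weakest test of Theorem 9 gives back the earlier theorem, now with the objective included.

**Corollary 12** *Exhaustive sequences of the classical operations other than COLSINGL lead to the same matrix and objective, up to permutations. With COLSINGL, the matrix is still unique, and the objective is unique up to multiples of the rows. (In both statements, all outcomes with an empty row are identified with $\bot$.)*

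**Proof of Corollary 12** Use $\mathrm{DIFF}\cup T^+_{C_1}$ with family I or II, respectively. A classical sequence is a sequence in that family, up to equivalence. Let $Q$ be its exhaustive outcome. If $Q$ has an empty row, INF applies.

Otherwise $0$ and all unit vectors are 1-closed, since CLEXT is unavailable. So only row differences are certified. A nonzero nonnegative row difference would give DOMR. A difference $x_v-t$ with $t\neq0$ would give SINGL or DTWO. A direction would give the classical SUMC, and a SLACK would give SINGL or COLSINGL. Hence $Q$ is reduced in our sense, and Theorem 1 applies. ■

The theorem of Amarilli et al. (2025) follows in the same way for hypergraphs with at least one edge and no empty edge. Minimize $\sum_ux_u$ with rows $1-\sum_{u\in e}x_u+s_e$, and use family II with DIFF. Deleting an edge that contains another edge is a SLACK. Deleting a node all of whose edges contain some other node $u$ is a SUMC.

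Conversely, suppose neither rule applies. Every nonzero row difference has both signs and at least three nonzero coefficients, which excludes INF, ZERO and EQUAL. A SLACK would exhibit an edge inside another. A direction must lower a node variable and can raise at most one other, by one unit, so it would exhibit a dominated node.

### 4.4 Can the assumptions be dropped?

Four small examples show what happens without the restrictions in Theorem 1.

*Regularity.* Take $x_1+3x_2-2x_3=1$ with zero costs, the test $\{0\}$, and family I. The directions $(3,-1,0)$ and $(-1,1,1)$ lead to $x_1-2x_3=1$ and to $3x_2-2x_3=1$. Both are reduced, and they are not equivalent.

*Condition (S2).* Take $2x_1+4x_2+3x_3=3$ with zero costs and family I. Let the test certify $x_1$ in this problem and in $2x_1+3x_3=3$ (up to renaming), and no other nonzero form anywhere. It is valid and satisfies (S0) and (S1). Deleting $x_1$ first gives the reduced problem $4x_2+3x_3=3$. Deleting $x_2$ by SUMC and then $x_1$ gives the reduced problem $3x_3=3$.

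*The requirement in family II.* Take the rows $x_1-2x_2$ and $2x_3-4x_2$ with positive costs, and use SPAN with the operations of family II. SLACK leaves the single nonzero row $2x_3-4x_2$. Merging $x_1$ with $x_3$ leaves this row and $x_3-2x_2$. No operation applies to either result.

*Row operations in family III.* Take the rows $x_1-2x_2$, $x_1-3x_3$ and $x_1+5x_4-30$ with positive costs and the test SPAN. Substituting $2x_2$ or $3x_3$ for $x_1$ gives two matrices that are not permutations of each other. Both systems have a strictly positive real solution, and their integer kernel is generated by $(15,10,-6)$. No entry of this vector is $\pm1$, and none is a nonnegative integer combination of the other two. So both problems are reduced.

## 5. Conclusions

We have shown that exhaustive reduction of a regular pure integer program is independent of order, for each of three families of operations and every test stable for that family. For set partitioning, the classical operations can be combined with probing and cost dominance, or with linear programming and general substitutions, and the result remains unique in the appropriate sense. The theorem does not address running time. It also does not cover continuous variables, or bound and coefficient tightening as separate operations.
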